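# How Often Must Packets Break Policy? Exact Diversion Bounds for Valley-Free Routing on Acyclic Hierarchies

Claude

*Autonomous unpublished manuscript*

***Abstract*— Enforcing routing policy on aggregate traffic increases connectivity, at the price of diverting individual packets from policy-compliant paths. We determine this price in the worst case for valley-free routing between one source and one destination, with unit-capacity links and an acyclic customer-provider hierarchy. A diversion is a forwarding decision that the policy forbids. If the minimum policy cut has $\tau$ links, then for every $k$ with $\tau/2\le k\le\tau$ there are $k$ link-disjoint routes with at most $\binom{2k-\tau}{2}$ diversions in total. There are also $\tau$ link-disjoint routes with at most $\lfloor\tau^2/4\rfloor$ diversions each. Both bounds are exact for all these parameter values, and both are met in polynomial time by routings that comply with policy in the aggregate. If the hierarchy has cycles, no bound in terms of $\tau$ exists, even for $\tau=2$.**

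## I. Introduction

An autonomous system (AS) carries traffic for its customers, but it does not relay traffic between two of its providers. This *valley-free* policy [Gao01] invalidates Menger's theorem: the number of link-disjoint valid paths can be as small as half the number of links needed to cut all valid paths [EHPV06]. Curtis, McConnell and Massey [CMM07] recover the missing paths by treating packets as currency. A packet may leave its valid path, provided that no AS carries more than it would have carried under the policy.

For a small example, suppose that $s$ and $t$ are customers of $u$, that $u$ is a customer of $v$, and that $v$ is a customer of $p$ and $q$. Suppose also that $s$ is a customer of $p$ and $t$ is a customer of $q$. The valid paths from $s$ to $t$ are $(s,u,t)$, $(s,u,v,q,t)$ and $(s,p,v,u,t)$. Any two share a link, but no link lies on all three. The last two cross $uv$ in opposite directions, so $u$ and $v$ can agree to cancel this traffic. This leaves the disjoint paths $(s,u,t)$ and $(s,p,v,q,t)$. The second is diverted once, at $v$.

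To prevent looping, [CMM07] proposes a header field, *DivertsLeft*, that limits how often a packet may be diverted. This raises a question that it does not consider: how many diversions must be allowed if the extra paths are to survive? Every cancellation can cause a diversion, and a large network can require many cancellations. It is not evident that any limit independent of the size of the network will do.

We answer the question for unit-capacity valley-free networks whose customer-provider hierarchy is acyclic, a standard assumption in interdomain routing [GR01]. Let $\tau$ be the size of a minimum policy cut between the source and the destination. In the worst case:

1) For $\tau/2\le k\le\tau$, obtaining $k$ link-disjoint routes costs exactly $\binom{2k-\tau}{2}$ diversions in total (Theorems 1 and 4).
2) Obtaining $\tau$ link-disjoint routes requires a per-packet budget of exactly $\lfloor\tau^2/4\rfloor$ (Theorems 2 and 6), although the average packet need be diverted at most $(\tau-1)/2$ times.
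3) The per-packet budget needed for $k$ routes is zero when $k\le\lceil\tau/2\rceil$. It is $\Theta(\tau)$ when $k/\tau$ is a fixed fraction strictly between $1/2$ and $1$, and $\Theta(\tau^2)$ when $\tau-k$ is a constant (Corollary 1).

The upper bounds in the first two items are achieved by currency routings. The lower bounds apply to all link-disjoint routes, however they are obtained.

Section II gives the model and reviews earlier work. Section III proves the lower bounds and shows that acyclicity cannot be dropped. Section IV bounds the total number of diversions, and Section V bounds the number for each packet.

## II. Routes, Envelopes and Diversions

### A. The Valley-Free Model

A **network** is a finite multigraph with a source $s$ and a destination $t\ne s$. Each link either joins two peers, or joins a customer (its *lower* end) to a provider (its *upper* end). The network is **acyclic** if no node can return to itself by moving from customers to providers. Each link has one unit of capacity, shared by its two directions. Integer capacities can be represented by parallel links.

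A **step** is a link together with a direction of travel; it is *up*, *down* or *flat*. A **route** is a walk from $s$ to $t$. Routes are **link-disjoint** if no link is traversed twice, whether by one route or by two.

*Definition 1:* A **valley**, or **diversion**, is a pair of consecutive steps of which the first is not up and the second is not down. A route is **valid** if it has no valley. A **policy cut** is a set of links that meets every valid route, and $\tau$ is the minimum size of a policy cut.

Deleting a step from a sequence of steps never increases the number of valleys. Indeed, if deleting $b$ from $a,b,c$ makes $a,c$ a valley, then $b,c$ was a valley if $b$ is down, and $a,b$ was a valley otherwise. In particular, a route can always be shortened to a path without adding valleys.

We remove peer links by the usual device of replacing each one with a new common provider of its two ends. This preserves acyclicity and $\tau$. A route that uses no link twice corresponds to a route of the original network with the same number of valleys. All the routes that our algorithms output, including the envelopes defined below, use no link twice. We therefore assume from now on that there are no peer links.

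A valid route then climbs from $s$ to an **apex** and descends to $t$. We describe it by two upward walks that end at the apex: its **ascent** $P$, which starts at $s$, and its **descent** $Q$, which starts at $t$ and is traveled in reverse. Either may have no links. In an acyclic network both are paths.

### B. Currency Routings

In the protocol of [CMM07], envelopes follow valid routes. Packets travel inside envelopes, but may be moved from one to another.

*Definition 2:* An **envelope system** of size $C$ is a family of $C$ valid routes, called *envelopes*, in which no step is taken twice. A link is **shared** if the system crosses it in both directions. A **currency routing** of size $k$ consists of an envelope system of size $k$ and $k$ link-disjoint routes, called *packets*, that take only steps taken by the envelopes.

Envelope systems are the integral flows in the bounded policy constraint graph of [CMM07], which gives each direction of a link its own capacity. The next lemma is known [EHPV06], [CMM07]; we include the short proof.

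*Lemma 1:* In any network, the maximum size of an envelope system is $\tau$, and such a system can be found in polynomial time.

*Proof:* Form a digraph whose vertices are the steps, with an arc from $a$ to $b$ if $b$ can follow $a$ without a valley. Valid routes are the walks in this digraph from a step leaving $s$ to a step entering $t$. The links of any set of steps that meets all these walks form a policy cut. Menger's theorem therefore gives an envelope system of size $\tau$, and a maximum flow computation finds one.

Conversely, let $F$ be a policy cut. Let $A$ and $B$ be the sets of nodes reachable from $s$ and from $t$, respectively, by up steps that avoid $F$. These sets are disjoint. Hence every valid route takes an up step leaving $A$ or a down step entering $B$. All such steps lie on links of $F$. No link supplies two of them, since its lower end would belong to both $A$ and $B$. So a system has at most $|F|$ envelopes. ■

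### C. Earlier Work

Three lines of work bear on the question.

1) Erlebach *et al.* [EHPV06] give a 2-approximation for link-disjoint valid paths and show that the ratio between cuts and paths can be two. This is the case of no diversions. Joining one ascent to another descent where they meet, as we do in Section IV-A, is also the basic move of their algorithm. Klöti *et al.* [KKAD15] bound policy cuts for more general policies, and also consider only compliant paths.
2) Curtis *et al.* [CMM07, Theorem 6] obtain $\tau$ link-disjoint routes by canceling opposite steps. They give no bound on the diversions.
3) In network coding, Langberg *et al.* [LSB06] and Xu *et al.* [XSH12] bound the number of times two families of disjoint paths in an acyclic digraph must merge. Xu *et al.* show that, if neither family can be rerouted, a walk that alternates between the families encounters each pair of paths at most once [XSH12, Lemma 2.5]. Adapted to our setting, these arguments give $O(\tau^2)$ diversions per packet and $O(\tau^3)$ in total.

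Section V builds on the third line of work and sharpens the per-packet bound to its exact value. Section IV uses a different argument to bring the total down from cubic to quadratic. To our knowledge, the exact tradeoff with $k$ and the matching lower bounds are new.

## III. Limitations of Small Diversion Budgets

### A. The Total Number of Diversions

Our first example is a triangular grid, a familiar kind of obstruction in disjoint path problems [GVY97].

*Theorem 1:* For every $\tau\ge1$ there is an acyclic network with minimum policy cut $\tau$ in which, for every $k$ with $\tau/2\le k\le\tau$, any $k$ link-disjoint routes have at least $\binom{2k-\tau}{2}$ valleys in total.

*Proof:* The network has a *cell* $(i,j)$ for all $i,j\ge1$ with $i+j\le\tau+1$. Each cell has a node $a_{ij}$. If $i+j\le\tau$, the cell also has a node $b_{ij}$, which is a provider of $a_{ij}$ and a customer of $a_{i,j+1}$ and $a_{i+1,j}$. The source is a customer of every $a_{i1}$, and the destination is a customer of every $a_{1j}$.

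This network is acyclic. Climbing row $i$ and descending column $\tau+1-i$, for $i=1,\dots,\tau$, gives an envelope system of size $\tau$. Since $s$ has degree $\tau$, Lemma 1 shows that the minimum policy cut is $\tau$.

Give cell $(i,j)$ the *level* $j-i$. Links between cells join consecutive levels. The source is adjacent only to levels at most $0$, and the destination has one link to each of the levels $0,\dots,\tau-1$.

Put $m=2k-\tau$ and fix $x$ with $0\le x<m$. Let $L$ consist of $s$ and the nodes at levels less than $x$. Let $R$ consist of $t$ and the nodes at levels greater than $x$. Exactly $x$ links join $L$ directly to $R$. Hence at least $k-x$ of the routes pass from $L$ to $R$ through a single cell of level $x$.

Each node at level $x$ has one link to $L$ and one to $R$, so a cell admits at most two passages. If it has two, neither uses the link $a_{ij}b_{ij}$, because otherwise both would. One passage then enters and leaves $b_{ij}$ through its two providers, which is a valley.

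There are $\lfloor(\tau+1-x)/2\rfloor$ cells at level $x$. The number of valleys at this level is therefore at least
$$k-x-\left\lfloor\frac{\tau+1-x}{2}\right\rfloor=\left\lfloor\frac{m-x}{2}\right\rfloor .$$
Exchanging rows with columns and $s$ with $t$ gives the same bound at level $-x$. Summing over all these levels gives
$$\sum_{y=1}^{m}\left(\left\lfloor\frac y2\right\rfloor+\left\lfloor\frac{y-1}2\right\rfloor\right)=\sum_{y=1}^m(y-1)=\binom m2. \qquad ■$$

### B. Diversions of a Single Packet

Theorem 1 forces only linearly many diversions on the average packet. We now force quadratically many on one packet, using networks in which the routes are uniquely determined.

*Definition 3:* A **layout** on *lanes* $1,\dots,\tau$ is a sequence of *junctions*, each labeled by an ordered pair of lanes. Each lane $\ell$ has exactly one junction labeled $(\ell,\ell)$, its *summit*. The other junctions labeled $(\ell,\cdot)$ precede the summit, and the other junctions labeled $(\cdot,\ell)$ follow it.

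A layout defines a network. Each junction has a *low node*. A junction that is not a summit also has a *high node*, joined to the low node as its provider. Lane $\ell$ is a route that visits, in order, the junctions whose labels contain $\ell$. It crosses those before its summit from low node to high node, and those after its summit from high node to low node. It leaves $s$, moves between junctions, and reaches $t$ on links of its own, called **connectors**. The connectors lead up before the summit and down after it.

*Lemma 2:* The network of a layout has minimum policy cut $\tau$. Any $\tau$ link-disjoint routes in it traverse every connector in the direction of its lane and use no other link. In particular, they have a valley at every high node.

*Proof:* The lanes form an envelope system and $s$ has degree $\tau$, so Lemma 1 gives the first assertion.

Take $s$ together with the nodes of any initial segment of the junctions. Exactly $\tau$ links leave this set, namely one connector of each lane. The $\tau$ routes must use all of them in the forward direction. Every connector belongs to such a cut.

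At each low or high node, exactly one connector enters and one leaves. The routes enter and leave the node equally often, so they cannot use its remaining link, if it has one. At a high node, both connectors lead to providers. ■

*Theorem 2:* For every $\tau\ge1$ there is an acyclic network with minimum policy cut $\tau$ in which, among any $\tau$ link-disjoint routes, one has at least $\lfloor\tau^2/4\rfloor$ valleys.

*Proof:* We construct a layout $z_1,\dots,z_{2V+1}$ with $V=\lfloor\tau^2/4\rfloor$, and give each junction a real *height*, so that the following hold.

1) No even-numbered junction is a summit. Each shares its second coordinate with its predecessor and its first coordinate with its successor.
2) Along each lane, the heights strictly increase up to the summit and strictly decrease after it.
3) The last junction is $(\tau,\tau)$.

By property 2, every connector between junctions has its upper end at the higher junction, so the network is acyclic. By property 1, for each $q=1,\dots,V$ a connector leads from the low node of $z_{2q-1}$ to the high node of $z_{2q}$, and another leads from there to the low node of $z_{2q+1}$. By Lemma 2, a single route follows all these connectors, and it has at least $V$ valleys.

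For $\tau=1$, take the single junction $(1,1)$. For $\tau=2$, take $(1,1),(2,1),(2,2)$ with heights $1,0,1$.

Given the layout for $c$ lanes, we obtain one for $c+2$ lanes by appending junctions
$$y_0,\;p_1,\;y_1,\;\dots,\;p_c,\;y_c,\;p_{c+1}.$$
Let $r_1,\dots,r_{c+1}$ alternate between the two new lanes, ending with $r_c=c+1$ and $r_{c+1}=c+2$. Let
$$(f_0,f_1,\dots,f_{c+1})=(c,\;1,2,\dots,c-1,\;c+1,\;c+2).$$
Label $p_q$ with $(r_q,f_q)$ and $y_q$ with $(r_{q+1},f_q)$. Give $y_q$ the height $2q-K$ and $p_q$ the height $2q+1-K$, where $K$ is so large that all new heights are below all old ones.

Properties 1 and 3 follow from the labels. We check property 2, and with it Definition 3, lane by lane.

- Lane $c$ gains only $y_0$.
- An old lane $q<c$ gains $p_q$ and then the lower junction $y_q$.
- A new lane visits $y_{q-1}$ and $p_q$ for every other value of $q$. The heights increase, because $y_{q+1}$ is higher than $p_q$. Lane $c+1$ reaches its summit at $p_c$ and then descends to $y_c$. Lane $c+2$ reaches its summit at $p_{c+1}$.

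Finally, $V$ increases by $c+1=\lfloor(c+2)^2/4\rfloor-\lfloor c^2/4\rfloor$. ■

For example, the layout for $\tau=4$ is
$$(1,1),(2,1),(2,2),(4,2),(4,1),(3,1),(3,3),(4,3),(4,4).$$

### C. Hierarchies with Cycles

*Theorem 3:* If cycles of providers are allowed, then for every $N$ there is a network with $\tau=2$ in which any two link-disjoint routes have at least $N$ valleys in total.

*Proof:* Apply Lemma 2 to the layout consisting of $(1,1)$, then $N$ copies of $(2,1)$, and then $(2,2)$. ■

## IV. Currency Routing with Few Diversions in Total

Write $P_i$ and $Q_i$ for the ascent and descent of envelope $i$. In an acyclic network, fix a topological order of the nodes, and order the links by their lower ends, breaking ties arbitrarily. The links of every upward path then appear in increasing order.

### A. Preparing the Envelopes

Call an envelope system **ordered** if $P_i$ and $Q_j$ have a common link only when $i<j$.

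*Lemma 3:* In any network, an envelope system can either be renumbered so that it is ordered, or be replaced by one of the same size that takes a proper subset of its steps.

*Proof:* Draw an arc $i\to j$ whenever $P_i$ and $Q_j$ have a common link, allowing $i=j$. If this digraph is acyclic, number the envelopes in topological order.

Otherwise, take a directed cycle. For each of its arcs $i\to j$, let $u$ be the lower end of a common link. Form the envelope that follows $P_i$ up to $u$ and then follows $Q_j$ down to $t$, stopping short of that link on both. These envelopes replace the ones on the cycle. Each ascent and each descent on the cycle has been replaced by a proper initial part of itself. ■

Repeated application makes any system ordered in polynomial time.

Next, call an envelope **free** if none of its links is shared. A free envelope uses no link twice and no link of another envelope, so it can serve as a packet with no valleys.

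*Lemma 4:* In an acyclic network, let an envelope system of size $C$ be given, and let $0\le k\le C$. In polynomial time one can find a system of size $k$, taking only steps of the given one, in which at most $\max(0,2k-C)$ envelopes are not free.

*Proof:* We use induction on $k$. The cases $k=0$ and $k=C$ are trivial. If no link is shared, keep any $k$ envelopes.

Otherwise, let $e$ be the earliest shared link. Let it lie on $P_i$ and $Q_j$, and let $u$ be its lower end. Let $H$ follow $P_i$ up to $u$ and then follow $Q_j$ down to $t$. Every link of $H$ precedes $e$ and so is not shared. Thus $H$ uses no link twice, and uses no link of an envelope other than $i$ and $j$.

Discard envelopes $i$ and $j$, or envelope $i$ and any other if $i=j$. Apply induction to the remaining $C-2$ envelopes with target $k-1\le C-2$, and add $H$ as a free envelope. The bound is preserved because $2(k-1)-(C-2)=2k-C$. ■

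### B. One Trade for Each Pair of Envelopes

Two envelopes can share arbitrarily many links, and canceling these one at a time can produce a valley for each. We instead let the two envelopes travel empty over the whole stretch between two of their meetings.

*Lemma 5:* In an acyclic network, every ordered envelope system of size $C$ is part of a currency routing whose packets have at most $\binom C2$ valleys in total. The packets can be found in polynomial time.

*Proof:* Initially, all steps of the envelopes are *live*. Scan the links in increasing order. Suppose that the scan reaches a link $e$ whose two steps are both live, one on $P_i$ and the other on $Q_j$. Let $e'$ be the last link common to $P_i$ and $Q_j$, which may be $e$ itself. Erase the steps of $P_i$ from $e$ through $e'$, and the steps of $Q_j$ from $e$ through $e'$. Call this a **trade**. Its *bottom* is the lower end of $e$, and its *top* is the upper end of $e'$.

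Any block previously erased from $P_i$ or $Q_j$ began before $e$. It also ended before $e$, since both steps of $e$ are live. So the erased blocks are disjoint.

After the trade, no link common to $P_i$ and $Q_j$ remains to be scanned with a live step. Each pair $i<j$ therefore trades at most once, and there are at most $\binom C2$ trades. When the scan ends, no link has two live steps.

The erased blocks cut the envelopes into pieces, some of which may consist of a single node. For each trade, make two splices.

- At the bottom, the piece of envelope $i$ that ends at the block continues with the piece of envelope $j$ that starts at the block.
- At the top, the piece of envelope $j$ that ends at the block continues with the piece of envelope $i$ that starts at the block.

Every piece other than the last piece of an envelope now has one successor. Every piece other than the first piece of an envelope has one predecessor. Following the splices from the $C$ first pieces gives $C$ routes with no piece in common. They take only live steps, so they are link-disjoint. Any unused pieces are discarded.

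Each piece is free of valleys. A piece that ends in a bottom splice lies in an ascent. A piece that starts at a bottom splice lies in a descent, and so cannot end in another bottom splice. Consequently, cutting a route at its top splices leaves stretches with no valleys. The total number of valleys is at most the number of top splices, which is the number of trades. ■

*Theorem 4:* In an acyclic network with minimum policy cut $\tau$, let $1\le k\le\tau$ and $m=\max(0,2k-\tau)$. A currency routing of size $k$ with at most $\binom m2$ valleys in total can be found in polynomial time.

*Proof:* Lemmas 1 and 4 give $k$ envelopes, of which at most $m$ are not free. Use each free envelope as a packet. Apply Lemmas 3 and 5 to the others. Neither lemma introduces a new link, so all the packets are link-disjoint. ■

By Theorem 1, the bound is exact for every $\tau$ and $k$. The argument also tolerates a limited failure of acyclicity.

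*Theorem 5:* Suppose we are given a set $F$ of $f$ links whose removal makes the network acyclic. Then a currency routing of size $\tau$ with at most $(\tau+f)^2+f$ valleys in total can be found in polynomial time.

*Proof:* Take an ordered system of size $\tau$. For each shared link $e\in F$, make a trade with $e'=e$.

Removing $F$ breaks the ascents into at most $\tau+f$ upward paths, and likewise the descents. Run the scan of Lemma 5 on the acyclic remainder, with these paths in place of the $P_i$ and $Q_j$. Each pair of paths trades at most once. The splicing argument is unchanged. ■

## V. Bounding the Diversions of Every Packet

A bound on the total allows one packet to take nearly all the valleys. We now match Theorem 2. Passing to a minimal network of degree three follows [LSB06], and Claim 3 below adapts [XSH12, Lemma 2.5]. The exact constant comes from combining that claim with Lemma 3 and counting along each descent separately.

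*Theorem 6:* In an acyclic network with minimum policy cut $\tau$, let $1\le k\le\tau$ and $m=\max(0,2k-\tau)$. A currency routing of size $k$ in which every packet has at most $\lfloor m^2/4\rfloor$ valleys can be found in polynomial time.

*Proof:* By Lemmas 1 and 4, it suffices to prove the following. Given an envelope system of size $C$, we can find a currency routing of size $C$, using only links of that system, with at most $\lfloor C^2/4\rfloor$ valleys per packet.

*Reducing the degree.* Build a new network as follows. For each link used by the system, make a copy with two end nodes of its own. Add a new source, a new destination, and a new apex node for each envelope. For each ascent, add auxiliary upward links that join the new source, the copies of the links of the ascent in order, and its new apex. Do the same for each descent, starting from the new destination.

The new network is acyclic and has an envelope system of size $C$. Its source and destination have no customers, and all its other nodes have degree at most three. Deleting auxiliary steps turns a currency routing in it into one in the original network, without adding valleys. We may therefore work in the new network, and we again call its terminals $s$ and $t$.

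*Choosing the envelopes.* Delete links one at a time for as long as an envelope system of size $C$ survives. Afterward, every system of size $C$ uses every link. Among these systems, choose one with the fewest steps. This takes polynomially many maximum flow computations and one minimum-cost flow computation in the digraph of Lemma 1.

By Lemma 3, we may take the system to be ordered. Let $U$ be the set of links on ascents and $D$ the set of links on descents.

*Claim 1: No node other than $s$ and $t$ lies on two ascents or on two descents.*

Suppose that two ascents reach $v$. They arrive on different links, so $v$ has at most one link to a provider. We first find an envelope $i$ with apex $v$ whose descent reaches $v$ on a link of $U$.

If $v$ has a link to a provider, then it has exactly two links to customers, both in $U$. One of the two ascents ends at $v$, and its envelope will do. If $v$ has no such link, both ascents end at $v$. Their two descents arrive on two of at most three links, and one of these two is in $U$.

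Let $e$ be this last link of $Q_i$, and let it lie on $P_h$. If $h\ne i$, exchange the parts of $P_h$ and $P_i$ from $s$ to $v$. Envelope $i$ now climbs $e$ and immediately descends it. Deleting these two steps contradicts the choice of the system. The argument for descents is symmetric, and Claim 1 follows.

Let $R_U$ be the digraph in which the links of $U$ point down and all other links point up. Define $R_D$ in the same way from $D$.

*Claim 2: No closed directed walk of $R_U$ contains a link of $U\setminus D$, and no closed directed walk of $R_D$ contains a link of $D\setminus U$.*

Otherwise, by symmetry, some directed cycle $Z$ of $R_U$ contains a link $e\in U\setminus D$. Regard $U$ as an upward unit flow from $s$ to the apexes. The symmetric difference $U\triangle Z$ has the same net flow at every node. Since the network is acyclic, it decomposes into $C$ link-disjoint upward paths from $s$ to the same apexes. Together with the old descents, these form an envelope system that avoids $e$. This contradiction proves Claim 2.

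*The packets.* Cancel both steps of every shared link. What remains are the up steps on $U\setminus D$ and the down steps on $D\setminus U$. These steps follow the directions of $R_D$, and their reversals follow the directions of $R_U$.

Exactly $C$ of them leave $s$, exactly $C$ enter $t$, and they are balanced at every other node. They contain no cycle, because a cycle would include a down step and contradict Claim 2. Hence they form $C$ link-disjoint paths from $s$ to $t$. These are our packets.

Fix a packet $W$. A **turn** is a node at which $W$ changes direction. It is a *peak* if the change is from up to down, and a valley otherwise. Since $W$ starts with an up step, every valley is preceded by a peak.

At a turn, $W$ uses one link of $U\setminus D$ and one of $D\setminus U$. By Claim 1, the turn lies on a unique ascent $P_i$ and a unique descent $Q_j$. Give it the label $(i,j)$.

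*Claim 3: Every label $(i,j)$ satisfies $i\le j$, and different turns of $W$ have different labels.*

At a valley, the two links of $W$ lead to providers. Both $P_i$ and $Q_j$ must arrive on the third link, so $i<j$.

At a peak, $P_i$ and $Q_j$ arrive on the two links of $W$. If either ends there, the node is the apex of that envelope, and Claim 1 gives $i=j$. Otherwise both continue on the third link, and again $i<j$.

Now suppose that turns $w$ and $w'$ both have the label $(i,j)$, with $w$ earlier on $W$. By acyclicity, they appear in the same order on $P_i$ as on $Q_j$.

- If $w'$ is below $w$, follow $P_i$ down from $w$ to $w'$, and then follow $W$ backward to $w$. This is a closed directed walk of $R_U$. It contains the link of $U\setminus D$ that $W$ uses at $w$: as its first link if $w$ is a peak, and as its last link if $w$ is a valley.
- If $w'$ is above $w$, follow $W$ from $w$ to $w'$, and then follow $Q_j$ down to $w$. This is a closed directed walk of $R_D$. It contains the link of $D\setminus U$ that $W$ uses at $w$: as its first link if $w$ is a peak, and as its last link if $w$ is a valley.

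Both cases contradict Claim 2, which proves Claim 3.

*Counting.* By Claim 1, the part of $W$ from a peak to the next valley lies in a single descent. The labels of that peak and that valley therefore have the same second coordinate.

Suppose that $v_j$ valleys of $W$ have second coordinate $j$. Together with their preceding peaks, they account for $2v_j$ different labels among $(1,j),\dots,(j,j)$. Hence $v_j\le\lfloor j/2\rfloor$, and the number of valleys of $W$ is at most
$$\sum_{j=1}^{C}\left\lfloor\frac j2\right\rfloor=\left\lfloor\frac{C^2}{4}\right\rfloor. \qquad ■$$

Let $B(\tau,k)$ be the least $r$ such that every acyclic network with minimum policy cut $\tau$ has $k$ link-disjoint routes with at most $r$ valleys each.

*Corollary 1:* For $1\le k\le\tau$, the following hold.

1) $B(\tau,k)=0$ if and only if $k\le\lceil\tau/2\rceil$.
2) If $k\ge\tau/2$, then $\frac1k\binom{2k-\tau}{2}\le B(\tau,k)\le\frac{1}{\tau-k+1}\binom\tau2$. In particular, $B(\tau,\lceil\alpha\tau\rceil)=\Theta(\tau)$ for each fixed $\alpha\in(1/2,1)$.
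3) $B(\tau,\tau)=\lfloor\tau^2/4\rfloor$, and $B(\tau,\tau-d)=\Theta(\tau^2)$ for each fixed $d\ge0$.

*Proof:* Part 1 follows from Theorems 1 and 4, and the lower bound in part 2 follows from Theorem 1. For the upper bound in part 2, take the $\tau$ packets of Theorem 4 and discard the $\tau-k$ with the most valleys.

Theorems 2 and 6 give the equality in part 3 and the upper bound for every $d$. For the lower bound, take $d+1$ networks from Theorem 2 whose cut sizes are as equal as possible and sum to $\tau$. Identify their sources, and identify their destinations. The result is acyclic and has minimum policy cut $\tau$.

Shorten any $\tau-d$ link-disjoint routes to paths, so that each stays in one of the networks. At least one network then carries as many paths as its cut size. One of those paths has at least $\lfloor\lfloor\tau/(d+1)\rfloor^2/4\rfloor$ valleys. ■

## VI. Discussion

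On an acyclic hierarchy, a diversion counter of $2\log_2\tau+O(1)$ bits is enough to retain all $\tau$ routes, however large the network is. The envelopes must be chosen with care, since Theorem 6 reroutes them before canceling anything.

We have counted violations of policy. An implementation might instead charge a packet whenever it changes envelopes. Our lower bounds still apply, since a packet that stays in one envelope cannot make a valley. Our upper bounds roughly double. Each trade in Lemma 5 produces two splices, and a packet in the proof of Theorem 6 changes envelopes only at its turns.

The two algorithms need different kinds of cooperation. Once its envelopes have been chosen, Theorem 6 only cancels opposite steps on single links, which is the agreement between neighbors used in [CMM07]. A trade in Lemma 5 is an agreement between its bottom and its top, which may be far apart. The nodes between them only lose traffic.

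Both algorithms are centralized. As in the flow model of [CMM07], they describe steady-state traffic and do not schedule individual packets.

## VII. Conclusions and Future Work

For unit-capacity valley-free networks with an acyclic hierarchy, the worst-case number of diversions is governed by the policy cut alone. The total needed for $k\ge\tau/2$ routes is exactly $\binom{2k-\tau}{2}$, and the per-packet budget needed for all $\tau$ routes is exactly $\lfloor\tau^2/4\rfloor$.

Several questions remain. We have not determined $B(\tau,k)$ exactly for intermediate $k$. When $k-\tau/2$ or $\tau-k$ is unbounded but $o(\tau)$, our bounds need not have the same order. We also do not know whether one routing can always meet the bounds of Theorems 4 and 6 simultaneously, or whether the dependence on $f$ in Theorem 5 can be made linear.
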